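# Negative Confidence Levels for Non-Stationary Stochastic Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Discounted Randomized LinUCB multiplies its confidence width by a Gaussian level, which is negative in half of the rounds. We ask whether negative levels are of any use, and find that they are both necessary and sufficient for optimal switching regret. If the level is nonnegative with constant probability, every tuning of the discounted least-squares index has regret $\Omega(T^{2/3})$ on two arms with one change. A constant negative level, maximized over mixed actions with a suitable rule for ties, has regret $\tilde O(d\sqrt{ST})$ with $S$ stationary segments and $\tilde O(d^{2/3}B_T^{1/3}T^{2/3}+d\sqrt T)$ with total variation $B_T$. These minimax rates hold on every fixed symmetric compact action set, and on every fixed compact set after a change of regularizer. The best previous bound for a discounted least-squares index was $\tilde O(d^{3/4}B_T^{1/4}T^{3/4})$. No restart or change detection is used.

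## 1 INTRODUCTION

In a stochastic linear bandit, each arm has a feature vector and its mean reward is linear in that vector. LinUCB [1] scores an arm by its estimated reward plus a positive multiple of a confidence width. We call this multiple the *confidence level*. Vaswani et al. [13] proposed drawing it at random in every round.

When the parameter changes over time, a simple remedy is to discount old observations. This gives D-LinUCB [11] and its randomized version, D-RandLinUCB, due to Kim and Tewari [10]. After Zhao and Zhang [16] found a gap in the early analyses, the guarantee for both became $\tilde O(d^{7/8}B_T^{1/4}T^{3/4})$. Wang et al. [14] simplified the width and reduced the dimension factor to $d^{3/4}$. The lower bound is $\Omega(d^{2/3}B_T^{1/3}T^{2/3})$ [5]. Its exponent of $T$ has been reached by other designs: adversarial algorithms [5, Remark 4], multi-scale tests with restarts [15], and restarted aggregation of misspecification-robust learners [8].

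Kim and Tewari analyze a centered Gaussian level. Their proof credits exploration only to rounds in which the level is large and positive, and their experiments truncate it at zero. Vaswani et al. report no significant benefit from negative values. This agrees with the usual view of lower confidence bounds: they suit offline learning but explore too little online [12].

We ask what the discarded half of the distribution can do. Can a negative level achieve something under discounting that no positive level can?

### 1.1 CONTRIBUTION

In Section 2, we show that any distribution giving constant probability to nonnegative levels has regret $\Omega(T^{2/3})$ with two arms and one change. A constant negative level has regret $O(\sqrt T\log T)$ on the same problems.

In Section 3, we extend the positive result to linear bandits. The algorithm, Discounted Linear LCB (D-LinLCB), plays an exact maximizer of the lower confidence bound in every round and attains the minimax rates.

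**Table 1:** Leading terms of dynamic regret, up to logarithms. The switching bound of [14] is stated for their self-concordant variant.

| ALGORITHM | VARIATION | SWITCHING | RESTARTS | VARYING ARM SETS |
|---|---|---|---|---|
| D-RandLinUCB [10] | $d^{7/8}B_T^{1/4}T^{3/4}$ | – | No | Yes |
| Weighted UCB [14] | $d^{3/4}B_T^{1/4}T^{3/4}$ | $d^{2/3}S^{1/3}T^{2/3}$ | No | Yes |
| MASTER [15] | $dB_T^{1/3}T^{2/3}$ | $d\sqrt{ST}$ | Yes | No |
| Hu et al. [8] | $d^{5/6}B_T^{1/3}T^{2/3}$ | – | Yes | Yes |
| Restarted adversarial [5] | $d^{2/3}B_T^{1/3}T^{2/3}$ | – | Yes | No |
| **D-LinLCB (Corollary 9)** | $d^{2/3}B_T^{1/3}T^{2/3}$ | $d\sqrt{ST}$ | No | No |

Exponential-weights methods already reach these rates on fixed action sets. What is new is that a discounted least-squares index reaches them, and that it needs negative levels to reach the switching rate.

Our rule for ties borrows from the adversarial literature. It uses the linear estimator of Dani et al. [6], the leverage bonus of Bartlett et al. [3], design-based exploration [4], and the sharing step of Exp3.S [2]. The idea of cancelling the second-order error of a linear update with a small bias is due to Zimmert and Marinov [17].

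## 2 WARM-UP: TWO ARMS AND ONE CHANGE

### 2.1 PRELIMINARIES

In round $t\le T$, the learner draws $X_t$ from a fixed set $\mathcal X\subset\mathbb R^d$. It observes $Y_t\in[-1,1]$ with conditional mean $\mu_t(X_t)$, where $\mu_t(x)=\langle x,\theta_t^\star\rangle\in[-1,1]$. The parameters are fixed in advance. Appendix B covers subGaussian noise.

Write $E_t$ for expectation given the first $t-1$ rounds. For an interval $I$, define
$$\Delta_t=\max_x\mu_t(x)-E_t\mu_t(X_t),\qquad R_I=E\sum_{t\in I}\Delta_t,\qquad B_I=\sum_{t,\,t+1\in I}\max_x|\mu_{t+1}(x)-\mu_t(x)|.$$
For $I=[1,T]$ these are the dynamic regret $R_T$ and the total variation $B_T$. When arms have norm at most one, $B_T$ is at most the Euclidean variation used in [10]. Let $S$ be the number of stationary segments.

Given a discount factor $\gamma$, put $D=1/(1-\gamma)$, $w_{t,s}=\gamma^{t-1-s}$, and
$$W_t=\lambda I_d+\sum_{s<t}w_{t,s}X_sX_s^\top,\qquad b_t=\sum_{s<t}w_{t,s}Y_sX_s,\qquad \hat\theta_t=W_t^{-1}b_t .$$
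The *index at level $Z$* is
$$\langle x,\hat\theta_t\rangle+Z\|x\|_{W_t^{-1}}. \tag{1}$$
This is the D-RandLinUCB index with its two-matrix width replaced by the simpler width of [14]. All our results concern (1).

The index of a distribution over arms is (1) evaluated at its mean. For $Z\ge0$ the index is convex, so every maximizing distribution is supported on maximizing arms. Mixing matters only for $Z<0$.

### 2.2 THE SIGN OF THE CONFIDENCE LEVEL

Let the arms be the two standard basis vectors. Then $W_t$ is diagonal with entries $n_{t,i}=\lambda+m_{t,i}$, where $m_{t,i}$ is the discounted number of pulls of arm $i$.

**Theorem 1 (Nonnegative Levels).** *For every $p_0>0$ there are $c,T_0>0$ with the following property. Take any $T\ge T_0$, $\gamma\in(0,1]$ and $\lambda>0$. Let the levels $Z_t$ be drawn afresh from a distribution with $P(Z_t\ge0)\ge p_0$. Any learner that maximizes (1) whenever $Z_t\ge0$ has $R_T\ge cT^{2/3}$ on some two-armed instance with $S\le2$.*

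The proof is in Appendix A. A short memory costs $T/\sqrt D$, and a long memory costs $D$ after a change.

**Equivalence between pessimism and reinforcement:** At a sufficiently negative level, Lemma 2 below shows that the maximizing distribution is
$$p_{t,i}\;\propto\;b_{t,i}+a_tn_{t,i}=n_{t,i}(\hat\theta_{t,i}+a_t)$$
for a scalar $a_t>1$. This is the reinforcement rule of Erev and Roth [7] with forgetting and a moving reward offset.

Informally, the learner repeats its recent allocation with a small tilt toward the better arm. The tilts compound, so $W_t$ retains evidence that $\hat\theta_t$ has forgotten. This allows $D$ to be as small as $\sqrt T$, and Corollary 8 gives regret $O(\sqrt T\log T)$ on the instances of Theorem 1.

## 3 NON-STATIONARY STOCHASTIC LINEAR BANDIT

### 3.1 PRELIMINARIES

Let $\mathcal X$ consist of $K$ arms spanning $\mathbb R^d$. We assume a constant feature, that is, a vector $e$ with $\langle e,x\rangle=1$ for all arms. One can be appended at the cost of one dimension. We call $\mathcal X$ *symmetric* if it is invariant under reflection in a point.

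By the Kiefer–Wolfowitz theorem [9], some distribution on $\mathcal X$ has a second-moment matrix $M$ with $\max_x\|x\|^2_{M^{-1}}\le d$. If $\mathcal X$ is symmetric, we average this distribution with its reflection, which preserves the bound by convexity in $M$. Let $\pi$ be its equal mixture with the uniform distribution. After a linear change of coordinates,
$$\sum_x\pi(x)xx^\top=I_d,\qquad \|x\|_2^2\le2d,\qquad \pi(x)\ge\frac1{2K}.$$
It follows that $\sum_x\pi(x)x=e$ and $\|e\|_2=1$.

Put $\chi=1$ for linearly independent arms, $\chi=2$ for other symmetric sets, and $\chi=2d$ otherwise. For $T\ge3$ and a sufficiently large absolute constant $C_0$, choose
$$\lambda=C_0\chi d\log T,\qquad \lambda\le D\le T,\qquad N=D+\lambda,\qquad \kappa=300,\qquad z=\kappa\sqrt N. \tag{2}$$
The level is $-z$ in every round. Since $C_0$ is large, we may assume $\gamma\ge0.99$ and $\delta:=9d/\lambda\le1/40$.

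### 3.2 WEIGHTED LEAST-SQUARES ESTIMATOR

Let $N_t=e^\top W_te=N-D\gamma^{t-1}$ and $\bar Y_t=\langle e,b_t\rangle/N_t\in[-1,1]$. Write $G_t=\lambda I_d$ for the regularizer in $W_t$. The next two lemmas use only the following property:
$$G_t=\sum_x c_t(x)xx^\top\quad\text{for weights } c_t\ge\lambda\pi/2\text{ of total mass }\lambda. \tag{3}$$
For $|\mu|\le1$, define $\sigma_t(\mu)=\|\hat\theta_t-\mu e\|_{W_t}/\sqrt{N_t}$.

**Lemma 2 (Pessimistic Action).** *There is a unique $a_t>0$ with $\|\hat\theta_t+a_te\|_{W_t}=z$. It satisfies $a_t\ge\kappa-1$, and*
$$|a_t+\mu-z/\sqrt{N_t}|\le\sigma_t(\mu),\qquad |\bar Y_t-\mu|\le\sigma_t(\mu). \tag{4}$$
*On the hyperplane $\langle e,x\rangle=1$, the index at level $-z$ has the unique maximizer*
$$\bar x_t=\frac{b_t+a_tW_te}{N_t(\bar Y_t+a_t)}=\frac{\sum_{s<t}w_{t,s}(Y_s+a_t)X_s+a_t\sum_xc_t(x)x}{N_t(\bar Y_t+a_t)}\in\operatorname{conv}\mathcal X. \tag{5}$$

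*Proof.* By Cauchy–Schwarz,
$$\|\hat\theta_t\|^2_{W_t}=\sum_sw_{t,s}Y_s\langle X_s,\hat\theta_t\rangle\le\sqrt{N_t}\,\|\hat\theta_t\|_{W_t},$$
so $\sigma_t(0)\le1$. The convex quadratic $a\mapsto\|\hat\theta_t+ae\|^2_{W_t}-z^2$ is therefore negative at zero and has one positive root.

Since $\|e\|_{W_t}=\sqrt{N_t}$, the triangle inequality gives the first part of (4) whenever $a_t+\mu\ge0$. The case $\mu=0$ yields $a_t\ge\kappa-1$, so this condition always holds. The second part is Cauchy–Schwarz applied to $N_t(\bar Y_t-\mu)=e^\top W_t(\hat\theta_t-\mu e)$.

On the hyperplane, the index equals
$$\langle x,\hat\theta_t+a_te\rangle-z\|x\|_{W_t^{-1}}-a_t\le-a_t .$$
Equality holds exactly when $x$ is a positive multiple of $W_t(\hat\theta_t+a_te)$. This gives (5), whose coefficients are positive and sum to one. ∎

Because $\|\theta_t^\star\|_{W_t}\le\sqrt{N_t}$, we always have $\|\hat\theta_t-\theta_t^\star\|_{W_t}\le2\sqrt{N_t}\le z$. The index is thus a valid lower confidence bound under arbitrary drift.

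**Lemma 3 (Estimation Error).** *Let $I$ start at $t_0$, suppose $N_{t_0}\ge D$, and put $\mu^\circ=\max_x\mu_{t_0}(x)$. Then*
$$E\sum_{t\in I}\sigma_t(\mu^\circ)^2\le8D+4R_I+4|I|(B_I+\lambda/D).$$

*Proof.* Let $\eta_s=Y_s-\mu_s(X_s)$, which is conditionally 1-subGaussian. Define
$$Q_t=\sum_{s<t}w_{t,s}(\mu_s(X_s)-\mu^\circ)^2,\qquad \nu_t=\Big\|\sum_{s<t}w_{t,s}\eta_sX_s\Big\|^2_{W_t^{-1}}.$$
The noise-free part of $W_t(\hat\theta_t-\mu^\circ e)$ is $\sum_sw_{t,s}(\mu_s(X_s)-\mu^\circ)X_s-\mu^\circ G_te$. By Cauchy–Schwarz, its squared $W_t^{-1}$-norm is at most $Q_t+\lambda$. Hence
$$N_t\sigma_t(\mu^\circ)^2\le2(Q_t+\lambda+\nu_t).$$

We use Theorem 1 of [1]. For predictable vectors $A_s$, conditionally 1-subGaussian $\varepsilon_s$, a fixed $V\succ0$ and $\bar V=V+\sum_sA_sA_s^\top$, it states that with probability at least $1-\epsilon$,
$$\Big\|\sum_s\varepsilon_sA_s\Big\|^2_{\bar V^{-1}}\le\log\frac{\det\bar V}{\det V}+2\log\frac1\epsilon .$$
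As in [14], apply it at a fixed $t$ to $A_s=\sqrt{w_{t,s}}X_s$ and $\varepsilon_s=\sqrt{w_{t,s}}\eta_s$. With $V=\lambda I_d/2\preceq G_t$, this gives $E\nu_t\le d\log(1+4D/\lambda)+2\le\lambda$.

Finally, $Q_{t+1}=\gamma Q_t+(\mu_t(X_t)-\mu^\circ)^2$ and $Q_{t_0}\le4D$. For $t\in I$, we have $E_t(\mu_t(X_t)-\mu^\circ)^2\le2(\Delta_t+B_I)$. Summing the recursion gives $E\sum_{t\in I}Q_t/D\le4D+2R_I+2|I|B_I$, and the claim follows. ∎

### 3.3 PESSIMISTIC EXPLORATION

Every distribution with mean $\bar x_t$ maximizes the index. For linearly independent arms there is only one, and (5) is the entire algorithm.

In general, the choice matters. On the corners of a square, a learner that mixes along one diagonal keeps $\bar x_t$ on that diagonal forever. We therefore break ties by spreading each observation over all arms.

For a positive distribution $p_t$, define
$$M_t=\sum_xp_t(x)xx^\top,\qquad \ell_t(x)=\|x\|^2_{M_t^{-1}},\qquad \omega_t(x)=p_t(x)\,x^\top M_t^{-1}X_t .$$
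Then $q_t=p_t\ell_t/d$ is a distribution. Denote its mean by $v_t$, and set
$$r_t(x)=\begin{cases}q_t(x)&\text{for independent arms,}\\[2pt] \tfrac12\big(q_t(x)+q_t(2e-x)\big)&\text{for other symmetric sets,}\\[2pt] \tfrac1{2d}q_t(x)+\pi(x)\big(1-\tfrac1{2d}\langle x,v_t\rangle\big)&\text{otherwise.}\end{cases}$$
In the first case $q_t=\pi$ is uniform, and in the last $|\langle x,v_t\rangle|\le2d$. So $r_t$ is always a distribution with mean $e$, and $r_t\ge q_t/\chi$. Put
$$\rho_t=\frac{\lambda}{2D}(\pi+r_t).$$

> **Algorithm 1: Discounted Linear LCB**
>
> **Input:** the parameters in (2). Initialize $n_1=\bar n_1=\lambda\pi$ and $h_1=0$ in $\mathbb R^{\mathcal X}$.
>
> **for** $t=1$ **to** $T$:
>
> 1. Compute $a_t$ and $\tilde p_t=(h_t+a_tn_t)/\big(N_t(\bar Y_t+a_t)\big)$.
> 2. Obtain $\hat p_t$ by clipping each $\tilde p_t(x)$ to $[\tfrac34,\tfrac54]\cdot\bar n_t(x)/N_t$.
> 3. If $\|\tilde p_t-\hat p_t\|_1>N^{-2}$, abandon these vectors and play the mixture displayed in (5) in all remaining rounds.
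> 4. Set $p_t(x)=\hat p_t(x)+\pi(x)\big\langle x,\sum_{x'}(\tilde p_t(x')-\hat p_t(x'))x'\big\rangle$.
> 5. Play $X_t\sim p_t$, observe $Y_t$, and update $W_t$ and $b_t$.
> 6. Set $n_{t+1}=\gamma n_t+\omega_t+\rho_t$, $\ \bar n_{t+1}=\gamma\bar n_t+p_t+\rho_t$, and $h_{t+1}=\gamma h_t+Y_t\omega_t$.

Clipping lets us avoid a union bound over arms, so that $\lambda$ does not depend on $K$.

### 3.4 ANALYSIS

Let $\tau_0$ be the round in which Step 3 is triggered, with $\tau_0=\infty$ if it never is. For each arm, define
$$\alpha_t=\frac{p_t}{\bar n_{t+1}},\qquad \beta_t=\frac{\rho_t}{\bar n_{t+1}},\qquad \varphi_t=\frac{\gamma\bar n_t}{\bar n_{t+1}}=1-\alpha_t-\beta_t .$$
These are all determined before $X_t$ is drawn.

**Lemma 4 (Validity).** *For $t<\tau_0$, the vector $p_t$ is a positive distribution with mean $\bar x_t$, and for every arm,*
$$|p_t-\hat p_t|\le\frac{\bar n_t}{NN_t},\quad 0.7\le\frac{N_tp_t}{\bar n_t}\le1.3,\quad \alpha_t\le\frac{p_t}{\gamma\bar n_t}\le\frac{1.5}{N_t},\quad \ell_t\le\frac{6dN_t}{\lambda},\quad \frac{|\omega_t|}{\gamma\bar n_t}\le\delta, \tag{6}$$
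$$E_t\omega_t=p_t,\qquad E_t[Y_t\omega_t]=\mu_tp_t,\qquad E_t\omega_t^2=p_t^2\ell_t. \tag{7}$$
*In particular, Algorithm 1 maximizes the index in every round.*

*Proof.* We argue by induction on $t$. In earlier rounds, $\sum_x\omega_s(x)x=X_s$ and $\sum_x\rho_s(x)x=\lambda e/D$. The updates therefore give
$$\sum_xn_t(x)x=W_te,\qquad \sum_xh_t(x)x=b_t,\qquad \sum_x\bar n_t(x)=N_t,\qquad \bar n_t\ge\lambda\pi/2. \tag{8}$$
Hence $\sum_x\tilde p_t(x)x=\bar x_t$, and Step 4 restores this identity after clipping. Pairing with $e$ shows that $p_t$ has total mass one.

Next, $|p_t-\hat p_t|\le2d\pi/N^2\le\bar n_t/(NN_t)$, which gives the first three bounds in (6). Thus $M_t\succeq0.35\lambda I_d/N_t$, which bounds $\ell_t$. The last bound follows from $|\omega_t|\le p_t\max_x\ell_t(x)$.

For (7), use $E_tX_t=M_te$, $E_t[Y_tX_t]=M_t\theta^\star_t$ and $E_t[X_tX_t^\top]=M_t$. ∎

Define $\bar h_1=0$ and $\bar h_{t+1}=\gamma\bar h_t+\mu_tp_t$, so that $|\bar h_t|\le\bar n_t$. The relative deviation of an arm is
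$$U_t=\max\{|n_t-\bar n_t|,\,|h_t-\bar h_t|\}/\bar n_t .$$
For every $a\ge\kappa-1$,
$$\left|\frac{h_t+an_t}{(\bar Y_t+a)\bar n_t}-1\right|\le\frac{2+(a+1)U_t}{a-1}\le\frac1{20}+2U_t. \tag{9}$$
In particular, an arm with $U_t\le1/10$ is not clipped.

#### 3.4.1 Instantaneous Regret

Fix an interval $I$ starting at $t_0\ge1+D\log D$. On $I$ we have $N-1\le N_t\le N$, and hence $D\le N_t\le2D$.

Let $y$ be a best arm in round $t_0$, and put $\mu^\circ=\mu_{t_0}(y)$ and $\sigma_t=\sigma_t(\mu^\circ)$. Let $\tau$ be the earlier of $\tau_0$ and the first round with $U_t(y)>1/10$.

The offset $a_t$ moves with the data, so we compare it with the fixed offset $a=\kappa-\mu^\circ$. Evaluating all arm-indexed quantities at $y$, set
$$f_t=h_t+an_t,\qquad F_t=N_t(\bar Y_t+a),\qquad \Phi_t=\log\frac{f_t}{F_t},\qquad g_t=\frac{h_t-\mu^\circ n_t}{\bar n_t}.$$
The next theorem shows that regret increases $\Phi_t$, and that fixing the offset causes only a quadratic error.

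**Theorem 5 (Instantaneous Regret).** *For $t\in I$ with $t<\tau$, we have $\Phi_t\ge-\log(KD)$, $\Phi_{t+1}\le1$, and*
$$\Delta_t+\frac{3\kappa D}{16}\beta_t\le3\kappa D\,E_t[\Phi_{t+1}-\Phi_t]+12B_I+\frac{24\kappa\lambda}{D}+\frac{36}{\kappa}(\sigma_t^2+g_t^2), \tag{10}$$
$$E_tg_{t+1}^2\le\Big(1-\frac1{3D}\Big)g_t^2+\frac{3B_I}{D}+2\beta_t. \tag{11}$$

*Proof.* For $|u|\le1$, the number $a+u$ lies in $[0.99\kappa,1.01\kappa]$. Together with (9), this gives
$$\frac34\le\frac{N_tf_t}{\bar n_tF_t}\le\frac54,\qquad 0.7\kappa\bar n_t\le f_t\le1.3\kappa\bar n_t,\qquad \frac{\kappa D}2\le\gamma F_t\le3\kappa D. \tag{12}$$
The lower bound on $\Phi_t$ follows from $\bar n_t\ge\lambda/(4K)$.

*The regularizer pays for the variance.* Let $\rho'=\lambda p_t\ell_t/(2\chi dD)$, so that $\rho'\le\rho_t$. By (6), $\rho'\le4\bar n_t/D$. Since $\beta_t$ increases with $\rho_t$,
$$\beta_t\ge\frac{\rho'}{\gamma\bar n_t+p_t+\rho'}\ge\frac{\rho'}{2\bar n_t}\ge\frac{\lambda}{12\chi d}\cdot\frac{\ell_t}{D^2}\ge\frac{200\,\ell_t}{D^2}. \tag{13}$$

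*Growth of the potential.* With $\xi_t=(Y_t+a)\omega_t/(\gamma f_t)$, the updates read
$$f_{t+1}=\gamma f_t\Big(1+\xi_t+\frac{a\rho_t}{\gamma f_t}\Big),\qquad F_{t+1}=\gamma F_t+Y_t+a+\frac{a\lambda}D .$$
By (6), (7) and (12),
$$|\xi_t|\le\frac12,\qquad E_t\xi_t^2\le\frac{6\ell_t}{D^2},\qquad \frac{a\rho_t}{\gamma f_t}\ge\frac{\beta_t}4 .$$
In particular, $0<f_{t+1}\le2\kappa\bar n_{t+1}\le2\kappa N_{t+1}$, so $\Phi_{t+1}\le1$.

Apply $\log(1+u)\ge u-u^2$, valid for $u\ge-1/2$, at $u=\xi_t+\beta_t/4$. Using (13) and $\beta_t\le1$,
$$E_t\log\frac{f_{t+1}}{\gamma f_t}\ge E_t\xi_t+\frac{\beta_t}4-2E_t\xi_t^2-\frac{\beta_t^2}8\ge\frac{(\mu_t(y)+a)p_t}{\gamma f_t}+\frac{\beta_t}{16}.$$
Applying $\log(1+u)\le u$ to $F_{t+1}/(\gamma F_t)$, we obtain
$$E_t[\Phi_{t+1}-\Phi_t]\ge\frac{\beta_t}{16}+\frac1{\gamma F_t}\left[\mu_t(y)-\mu_t(\bar x_t)-\frac{a\lambda}D+(\mu_t(y)+a)\Big(\frac{p_tF_t}{f_t}-1\Big)\right]. \tag{14}$$

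*The error from fixing the offset.* Arm $y$ is not clipped, so (6) and (12) give $|p_t-\tilde p_t|F_t/f_t\le2/D$. Expanding the definitions gives the identity
$$\frac{\tilde p_tF_t}{f_t}-1=\frac{(a-a_t)(h_t-\bar Y_tn_t)}{f_t(\bar Y_t+a_t)}.$$
Let $s=\sigma_t+\kappa/D$. By (4) and $0\le z/\sqrt{N_t}-\kappa\le\kappa/D$,
$$|a-a_t|\le s,\qquad |h_t-\bar Y_tn_t|\le(|g_t|+1.1s)\,\bar n_t .$$
Therefore
$$(\mu_t(y)+a)\left|\frac{\tilde p_tF_t}{f_t}-1\right|\le\frac{1.5}{\kappa}\,s(|g_t|+1.1s)\le\frac3\kappa(s^2+g_t^2).$$
Also $\mu_t(y)-\mu_t(\bar x_t)\ge\Delta_t-2B_I$. The bracket in (14) is thus at least
$$\Delta_t-2B_I-\frac{4\kappa\lambda}D-\frac6\kappa(\sigma_t^2+g_t^2).$$
Multiplying (14) by $3\kappa D$ and using $1\le3\kappa D/(\gamma F_t)\le6$ proves (10).

*Contraction of $g_t$.* By (7), the conditional mean of $g_{t+1}$ is the convex combination
$$\varphi_tg_t+\alpha_t(\mu_t(y)-\mu^\circ)+\beta_t(-\mu^\circ).$$
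Its conditional variance is at most $4\alpha_t^2\ell_t\le\beta_t$, by (6) and (13). Moreover,
$$\varphi_t\le\frac1{1+0.35/D}\le1-\frac1{3D},\qquad \alpha_t\le\frac{1.5}D,\qquad (\mu_t(y)-\mu^\circ)^2\le2B_I .$$
Jensen's inequality now gives (11). ∎

**Lemma 6 (Concentration).** $P(\tau\le T)\le1/T$.

*Proof.* For an arbitrary arm, let $u_t$ be one of the four quantities $\pm(n_t-\bar n_t)/\bar n_t$ and $\pm(h_t-\bar h_t)/\bar n_t$. For $t<\tau_0$, Lemma 4 gives $u_{t+1}=\varphi_tu_t+\varepsilon_t$, where
$$E_t\varepsilon_t=0,\qquad |\varepsilon_t|\le2\delta,\qquad E_t\varepsilon_t^2\le\alpha_t^2\ell_t\le\delta(1-\varphi_t).$$
Put $k=1/(20\delta)\ge2$ and $A=\exp(k^2\delta)$. Using $\exp(u)\le1+u+u^2$ for $|u|\le1$, and then convexity,
$$E_t\exp(ku_{t+1})\le\exp\big(\varphi_tku_t+(1-\varphi_t)k^2\delta\big)\le\varphi_t\exp(ku_t)+(1-\varphi_t)A. \tag{15}$$

Let $J_t=\mathbf 1\{t\le\tau_0\}$. Iterating (15) at $y$ gives $E[J_t\exp(ku_t(y))]\le tA$. If we first multiply (15) by $\bar n_{t+1}$ and sum over arms, iteration gives
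$$E\Big[J_t\sum_x\bar n_t(x)\exp(ku_t(x))\Big]\le N_tA .$$

Write $\epsilon=A\exp(-k/10)=\exp(-1/(400\delta))\le T^{-C_0/3600}$. The first estimate yields $P(t\le\tau_0,\ U_t(y)>1/10)\le4t\epsilon$. By (9),
$$|\tilde p_t-\hat p_t|\le\frac{2\bar n_t}{N_t}\Big(U_t-\frac1{10}\Big)_+\le\frac{\bar n_t}{N_t}\exp\Big(kU_t-\frac k{10}\Big).$$
The second estimate and Markov's inequality then yield $P(\tau_0=t)\le4N^2\epsilon$. Since $N\le2T$, the total probability is at most $20T^3\epsilon\le1/T$. ∎

#### 3.4.2 Dynamic Regret

**Theorem 7 (Dynamic Regret).** *There is an absolute constant $C$ such that D-LinLCB with parameters (2) satisfies, on every interval $I$,*
$$R_I\le C\left(D\log(KT)+\frac{\lambda|I|}{D}+|I|B_I\right).$$

*Proof.* Rounds before $1+D\log D$ cost $O(D\log T)$, so we may assume that $I$ starts after them. Let $\sum'$ denote the sum over $t\in I$ with $t<\tau$. The event $\{t<\tau\}$ is determined before round $t$, so conditional increments telescope in expectation.

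Since $g_{t_0}^2\le5$ on $\{t_0<\tau\}$, inequality (11) gives
$$E{\sum}'g_t^2\le15D+9|I|B_I+6D\,E{\sum}'\beta_t .$$
Sum (10), and insert this bound and Lemma 3. The terms in $\beta_t$ can be dropped because $216/\kappa\le3\kappa/16$. By Lemma 6, the rounds from $\tau$ onward contribute at most $2|I|/T$. Hence
$$R_I\le\frac{2|I|}T+3\kappa D\big(1+\log(KD)\big)+|I|\Big(12B_I+\frac{24\kappa\lambda}D\Big)+\frac{36}\kappa\Big(23D+4R_I+13|I|B_I+\frac{4\lambda|I|}D\Big).$$
The coefficient of $R_I$ on the right is $144/300<1/2$. Rearranging proves the claim. ∎

**Corollary 8 (Finite Action Sets).** *Let $\Gamma=\chi d\log(T)\log(KT)$. With $D$ tuned to $S$ or to $B_T$, respectively,*
$$R_T=O\big(\sqrt{\Gamma ST}\big),\qquad R_T=O\big(\Gamma^{1/3}B_T^{1/3}T^{2/3}+\sqrt{\Gamma T}\big).$$

*Proof.* For a partition into $J$ intervals, take $D=\sqrt{\lambda T/(J\log(KT))}$. The first two terms of Theorem 7 then sum to $O(\sqrt{\Gamma JT})$. If $D<\lambda$, this quantity is already of order at least $T$, and there is nothing to prove. Otherwise (2) holds.

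For the first bound, use the $S$ stationary segments. For the second, use intervals of length at most $\lceil T/J\rceil$, so that the last terms sum to at most $2TB_T/J$. Then choose $J=1+\lfloor(B_T^2T/\Gamma)^{1/3}\rfloor$. ∎

**Corollary 9 (Compact Action Sets).** *On every symmetric compact action set, D-LinLCB run on a finite net achieves, with the respective tunings,*
$$R_T=\tilde O\big(d\sqrt{ST}\big),\qquad R_T=\tilde O\big(d^{2/3}B_T^{1/3}T^{2/3}+d\sqrt T\big).$$
*The same holds on every compact action set if one takes $\chi=1$, $r_t=q_t$ and*
$$W_{t+1}=\gamma W_t+X_tX_t^\top+\sum_x\rho_t(x)xx^\top .$$

*Proof.* Take a $1/T$-net of $\mathcal X$ in the norm with unit ball $\operatorname{conv}(\mathcal X\cup-\mathcal X)$. Add a basis, and in the symmetric case add all reflections. The net has $\log K=O(d\log T)$, and restricting to it loses at most $1/T$ per round. By Lemma 2, $\bar x_t$ still maximizes the index over all of $\operatorname{conv}\mathcal X$. Corollary 8 gives the first claim.

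For the modified update, set $\rho_t=\lambda\pi/D$ from round $\tau_0$ onward. The regularizer then satisfies (3) in every round, so Lemmas 2 and 3 apply. The mean of $r_t$ was used only for the identity $\sum_xn_t(x)x=W_te$, which the modified update preserves directly. The remaining proofs need only that $r_t$ is a distribution with $r_t\ge q_t/\chi$. ∎

**Trade-off between the two signs:** The variation bound in Corollary 9 matches the lower bound of [5] up to logarithms. The switching bound matches $S$ consecutive copies of the stationary lower bound $\Omega(d\sqrt{T/S})$. The price is that (5) reuses past arms, so our analysis needs a fixed action set. Optimistic algorithms do not.

## 4 CONCLUSION

For the discounted least-squares index, nonnegative levels in a constant fraction of rounds rule out optimal switching regret. A single negative level attains the minimax rates for both switching and drifting parameters.

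The tuning uses $S$ or $B_T$, and we have not optimized the constants. The pessimistic mean has a closed form, but our rule for ties takes $O(Kd^2)$ time per round. It remains open whether ties can be broken with a linear optimization oracle, and whether the results extend to the two-matrix width of [10].

## A PROOF OF THEOREM 1

Implicit constants depend only on $p_0$, and $T$ is large. In every instance below, arm 2 always pays zero. When $Z_t\ge0$, arm 2 is played if
$$\frac{b_{t,1}}{n_{t,1}}<Z_t\big(n_{t,2}^{-1/2}-n_{t,1}^{-1/2}\big), \tag{16}$$
and arm 1 is played if the reverse strict inequality holds.

Put $H=\lceil T^{2/3}\rceil$ and $\bar D=\min(D,T)$. For $t>T/2$, the total $m_t=m_{t,1}+m_{t,2}$ lies in $[\bar D/4,\bar D]$. Let $A$ be the expected number of pulls of arm 2, so that $\sum_tEm_{t,2}\le\bar DA$. Suppose that
$$P(\text{arm 2 is played in round }t)\ge\frac{p_0}2\Big(\frac3{32}-\frac{68\,Em_{t,2}}{\bar D}\Big)\quad\text{for all }t>T/2. \tag{17}$$
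Summing gives $A\ge\frac{p_0}2(3T/64-68A)$. Thus (17) implies $A=\Omega(T)$.

**Case 1: $D\le H$.** Arm 1 pays $\Delta+\varepsilon_t/2$, where the $\varepsilon_t$ are independent random signs and $\Delta=1/(16\sqrt D)$. Let $\Xi=\sum_{s<t}w_{t,s}\varepsilon_s$, and let $\Xi'$ be the same sum restricted to pulls of arm 2. Then
$$b_{t,1}=\Delta m_{t,1}+(\Xi-\Xi')/2 .$$

For $t>T/2$, we have $m_t\ge D/2$ and $E\Xi^2\ge m_t/2\ge D/4$. Since $E\Xi^4\le3(E\Xi^2)^2$, the Paley–Zygmund inequality and symmetry give $P(\Xi\le-\sqrt D/4)\ge3/32$.

The sum $\Xi'$ has martingale increments, so $E\Xi'^2\le Em_{t,2}$. Markov's inequality gives
$$P\big(|\Xi'|\ge\sqrt D/8\big)\le\frac{64\,Em_{t,2}}D,\qquad P(m_{t,2}>m_{t,1})\le\frac{4\,Em_{t,2}}D .$$
If $\Xi\le-\sqrt D/4$ and neither of these two events occurs, then $b_{t,1}<0$ and (16) holds for every $Z_t\ge0$. This proves (17). Hence $R_T=\Delta A=\Omega(T/\sqrt D)=\Omega(T^{2/3})$.

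For the remaining cases, put $\epsilon^2=p_0/10^5$ and $\zeta=\epsilon\sqrt{H+\lambda}$.

**Case 2: $D>H$ and $P(Z_t>\zeta)\ge p_0/2$.** Arm 1 always pays
$$\Delta=\frac{\zeta}{5\sqrt{T+\lambda}}\ge\frac\epsilon5\sqrt{\frac HT}.$$
If $t\ge2$ and $m_{t,2}\le m_{t,1}/2$, then
$$\zeta\big(n_{t,2}^{-1/2}-n_{t,1}^{-1/2}\big)\ge\frac{\zeta(m_{t,1}-m_{t,2})}{2n_{t,1}^{3/2}}\ge\frac{\zeta m_{t,1}}{4n_{t,1}\sqrt{T+\lambda}}>\frac{b_{t,1}}{n_{t,1}} .$$
For $t>T/2$, we have $P(m_{t,2}>m_{t,1}/2)\le12Em_{t,2}/\bar D$. So (17) holds, and $R_T=\Delta A=\Omega(T^{5/6})$.

**Case 3: $D>H$ and $P(0\le Z_t\le\zeta)\ge p_0/2$.** Arm 1 pays $1$ for $H$ rounds and $-1$ afterwards. Up to round $2H$, all weights are at least $(1-1/H)^{2H}\ge1/16$.

Condition on the first $H$ rounds. If arm 2 was played at least $H/2$ times, the regret is already $H/2$.

Otherwise, consider the next $\lfloor H/100\rfloor$ rounds. The positive rewards of arm 1 have total weight at least $H/32$, and its negative rewards have total weight at most $H/100$. Thus $b_{t,1}\ge m_{t,1}/2>0$. Also,
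$$n_{t,2}^{-1/2}-n_{t,1}^{-1/2}\le\frac{m_{t,1}}{n_{t,1}\sqrt{n_{t,2}}}.$$
A level in $[0,\zeta]$ can therefore select arm 2 only if $n_{t,2}\le4\zeta^2$, which implies $m_{t,2}\le4\epsilon^2H$. There are at most $64\epsilon^2H+1$ such pulls. The expected number of pulls of arm 1 in these rounds is at least
$$\frac{p_0}2\lfloor H/100\rfloor-64\epsilon^2H-1=\Omega(H),$$
and each costs one. ∎

## B SUBGAUSSIAN NOISE

Suppose that the noise $\eta_t$ is only conditionally 1-subGaussian, as in [10]. Put $c=4\sqrt{\log T}$, and give the algorithm $Y_t/(1+c)$ clipped to $[-1,1]$.

For the analysis, define $\eta_t'=\eta_t\mathbf 1\{|\eta_t|\le c\}$, except on an independent event of probability $T^{-2}$. On that event, let $\eta'_t$ take the value that makes its conditional mean zero. By Cauchy–Schwarz, this value has magnitude at most $T^2\sqrt2\exp(-c^2/4)\le1$.

The rescaled instance with noise $\eta_t'$ satisfies our assumptions. The two runs coincide except with probability $O(1/T)$. Hence Corollaries 8 and 9 remain valid with an additional factor $O(\sqrt{\log T})$.
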